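# Estimating the persistence of extremes without a local dependence condition

Claude

*Autonomous unpublished manuscript*

**Summary** The extremal index θ is commonly estimated by runs declustering, with a run length justified by the local dependence condition $D^{(d)}(u_n)$. We show that this condition is neither necessary nor sufficient for estimating θ, and that it cannot in general be verified from data. We give a simple rule for the run length that recovers the clusters at every intermediate threshold, for every stationary sequence that has a positive extremal index and satisfies Leadbetter's condition $D(u_n)$. The resulting estimator is consistent at all such thresholds if and only if the exceedance counts are uniformly integrable. Without this property, no estimator is consistent over the whole class. The rule satisfies an oracle inequality. Under strong mixing at an arbitrarily slow rate, a robust version converges almost surely and uniformly in the threshold. When mixing and second-order rates are given, we find the exact order of the smallest detectable violation of $D^{(d)}(u_n)$.

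**Keywords:** *Extremal index, declustering, universal consistency, strong mixing, detection boundary.*

## 1. INTRODUCTION

The damage caused by extreme heat depends on how long it lasts. The standard measure of this persistence is the extremal index θ (Leadbetter, 1983). To estimate it, one groups exceedances of a high threshold that lie fewer than $d$ steps apart, and divides the number of groups by the number of exceedances. A fixed run length $d$ is correct under Condition $D^{(d)}(u_n)$ of Chernick et al. (1991).

Cai et al. (2026) propose to verify this condition, select $d$ and estimate θ in one procedure. Their theory needs an upper bound on $d$, rates of φ-mixing, and a threshold matched to a second-order exponent. In their simulations the condition is often accepted for an ARCH process, which violates it for every $d$. With $d=1$ it is often rejected for a Gaussian autoregression, which satisfies it. We ask which of the three tasks can be solved when one assumes only that θ exists and that the long-range condition $D(u_n)$ holds.

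Selection can always be solved. A penalized runs estimator finds the clusters up to a vanishing fraction of errors (Theorem 2.1) and satisfies an oracle inequality (Theorem 2.4). Estimation has exactly one obstruction, which is the estimation of a marginal quantile. We characterize when it is absent (Theorem 2.2) and show that no method removes it (Theorem 2.3). Under strong mixing, convergence can be made almost sure and uniform in the threshold without any rate (Theorem 2.5). Verification is impossible, even for finitely dependent sequences (Theorem 2.6). It becomes possible once rates are imposed, and we determine its detection boundary (Theorem 2.7).

Two strands of literature are relevant. The first concerns estimation. Most limit theory ties the tuning parameters to unknown mixing rates; see Hsing (1991), Berghaus and Bücher (2018) and Cissokho and Kulik (2022). The closest earlier result is due to Robert (2009), whose blocks estimators are consistent for all block lengths that diverge more slowly than the sample size. He assumes the stronger condition $\Delta(u_n)$ of Hsing et al. (1988), a limiting cluster size distribution, and bounded moments of order above two. Theorem 2.2 replaces these assumptions by $D(u_n)$ and a condition that is necessary and sufficient. Data-driven tuning is proposed by Ferro and Segers (2003), Süveges and Davison (2010) and Markovich and Rodionov (2020); see Belzile and Davison (2026) for a review. We know of no earlier declustering rule that is proved to work under $D(u_n)$ alone.

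The second strand concerns tests of $D^{(d)}(u_n)$, such as those of Holešovský and Fusek (2025) and Cai et al. (2026). We know of no earlier lower bounds for this problem. Our impossibility proofs use a diagonal argument familiar from the theory of discernible hypotheses (Dembo and Peres, 1994), and one of them builds on the example of Smith (1988).

Section 2 presents the framework and the results, and Section 3 concludes. All proofs are in the Appendix.

## 2. THE NONPARAMETRIC FRAMEWORK

Let $\{X_t, t\in\mathbb Z\}$ be strictly stationary with an unknown continuous distribution function $F$, and put $U_t=F(X_t)$. Write $M_I=\max_{t\in I}U_t$ and $M_{i,j}=M_{\{i,\dots,j\}}$, with $M_\emptyset=-\infty$.

**Assumption 2.1.** *There is a $\theta\in(0,1]$ such that the following hold for every $\tau>0$, with $u_n=1-\tau/n$.*

*A1 (Condition $D(u_n)$). There are $l_n=o(n)$ and $\alpha_n\to0$ such that*
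$$|\mathbb P(M_{I\cup J}\le u_n)-\mathbb P(M_I\le u_n)\mathbb P(M_J\le u_n)|\le\alpha_n$$
*for all $I,J\subset\{1,\dots,n\}$ with $\min J-\max I\ge l_n$.*

*A2. $\mathbb P(M_{1,n}\le u_n)\to e^{-\theta\tau}$.*

For $p\in(0,1)$ and $d\ge1$ define
$$\Delta_p(d)=\mathbb P(M_{2,d}\le1-p\mid U_1>1-p),$$
and let $\Delta(d)$ be its limit as $p\to0$, when this exists.

**Condition $D^{(d)}(u_n)$** For every $\tau>0$ we have $\Delta_{\tau/n}(d)-\Delta_{\tau/n}(r_n)\to0$, for some $r_n=o(n)$ with $l_n/r_n\to0$ and $n\alpha_n/r_n\to0$.

We use two known facts. If A1 and $D^{(d)}(u_n)$ hold and $\Delta(d)>0$ exists, then A2 holds with $\theta=\Delta(d)$ (Chernick et al., 1991, Corollary 1.3). Under Assumption 2.1, $\Delta_{\tau/n}(r_n)\to\theta$ for all $r_n$ as above (O'Brien, 1987). Hence $D^{(d)}(u_n)$ is then equivalent to $\Delta(d)=\theta$.

Some results involve the mixing coefficients
$$\alpha(l)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad \phi(l)=\sup|\mathbb P(B\mid A)-\mathbb P(B)|,$$
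where $A\in\sigma(X_t,t\le0)$ has positive probability and $B\in\sigma(X_t,t\ge l)$. Strong mixing means $\alpha(l)\to0$, and it implies A1.

### 2.1. Nonparametric estimation of θ

A sequence $k=k(n)$ is *intermediate* if $k\to\infty$ and $k/n\to0$. With $X_{1,n}\le\dots\le X_{n,n}$ the order statistics, the runs estimator is
$$\hat\Delta_n(d)=\frac1k\sum_{t=1}^{n-d+1}\mathbb 1\Big\{\max_{t<j<t+d}X_j\le X_{n-k,n}<X_t\Big\}.$$
Let $\psi(s)=s(2+\log^2s)$, which is increasing on $(0,\infty)$. We propose
$$\hat d_n=\operatorname*{arg\,min}_{d\ge1}\big\{\hat\Delta_n(d)+\psi(dk/n)\big\},\qquad \hat\theta_n=\hat\Delta_n(\hat d_n), \tag{2.1}$$
taking the smallest minimizer in case of ties.

Increasing $d$ lowers $\hat\Delta_n(d)$ in two ways: it joins parts of one cluster, and it merges different clusters. The second effect is of order $dk/n$, and the penalty is chosen to outweigh it. The construction resembles the support line rule of Soloff et al. (2024) in multiple testing.

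Call a deterministic sequence $r_n$ *admissible* if $r_nk/n\to0$ and
$$\mathbb P(M_{1,r_n}>1-xk/n)\sim\theta\,r_nxk/n\qquad\text{for all }x>0.$$
These are the lengths by which clusters are defined in the asymptotic theory. They exist by A2 and a diagonal argument, but they depend on the unknown process. Finally, put
$$\Gamma_n=\frac nk\{1-F(X_{n-k,n})\}.$$

**Theorem 2.1.** *Let Assumption 2.1 hold and let $k$ be any intermediate sequence.*

*(a) We have $\hat d_nk/n\xrightarrow{p}0$, $\hat\theta_n/\Gamma_n\xrightarrow{p}\theta$, and*
$$\hat\theta_n=\theta\,\Gamma_n+o_{\mathbb P}(1). \tag{2.2}$$

*(b) For every admissible sequence $r_n$, $\hat\theta_n-\hat\Delta_n(r_n)\xrightarrow{p}0$.*

Runs partitions are nested. Part (b) therefore says that the selected partition and the ideal one disagree on only $o_{\mathbb P}(k)$ of the gaps between exceedances. By part (a), θ can always be estimated when $F$ is known. When $F$ is unknown, the answer depends on the counts
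$$N_m=\sum_{t=1}^m\mathbb 1\{U_t>1-1/m\},\qquad m\ge1.$$

**Theorem 2.2.** *Under Assumption 2.1, the following are equivalent:*

*(i) $\{N_m\}$ is uniformly integrable;*

*(ii) $\Gamma_n\xrightarrow{p}1$ for every intermediate sequence;*

*(iii) $\hat\theta_n\xrightarrow{p}\theta$ for every intermediate sequence.*

*If they hold and $\Delta(1),\dots,\Delta(d)$ exist, then also $\hat\Delta_n(d)\xrightarrow{p}\Delta(d)$.*

Since $\mathbb EN_m=1$, condition (i) has a familiar meaning. If $N_m$ has a compound Poisson limit, (i) holds exactly when the limiting cluster size distribution has mean $1/\theta$. It holds whenever $\phi(l)\to0$, at any rate (Lemma A.3). If (i) fails, a sufficiently low threshold can still work.

**Proposition 2.1.** *Under Assumption 2.1, $\hat\theta_n\xrightarrow{p}\theta$ for every intermediate sequence such that*
$$nk^{-2}\sum_{j=0}^{n-1}\min\{k/n,\alpha(j)\}\to0.$$

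Thus $k/\log n\to\infty$ suffices under geometric mixing, which covers the ARCH example. The single choice $k=\lfloor n/\log n\rfloor$ works for all polynomial mixing rates. Some restriction must nevertheless remain.

**Theorem 2.3.** *Let $T_n=T_n(X_1,\dots,X_n)$ be any sequence of estimators. There is a stationary, reversible and absolutely regular Markov chain with continuous $F$, satisfying Assumption 2.1 and $D^{(2)}(u_n)$ with $\theta\in\{1/2,1\}$, for which $T_n$ does not converge to θ in probability.*

So a known run length does not make θ estimable, whereas a known marginal distribution does, even though θ does not depend on the marginal distribution.

### 2.2. Determination of the run length and the threshold

We next quantify the cost of selecting the run length. Let $Q_p(r,d)$ be the probability that, for some threshold $u\ge1-p$, we have $U_0>u$ and the next exceedance of $u$ occurs at a time in $[r,d)$. Put
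$$a_p(r)=\sup_{d>r}\big\{Q_p(r,d)/p-dp\big\}_+ .$$
This measures how often gaps of length at least $r$ occur in excess of chance. The event in question implies $U_0>1-p$ and $M_{r,d-1}>1-p$, so
$$a_p(r)\le\min\{\phi(r),\alpha(r)/p\}.$$

**Theorem 2.4.** *Let Assumption 2.1 hold and let $k$ be intermediate. For every sequence of positive integers $r_n$,*
$$\hat\theta_n-\hat\Delta_n(r_n)=O_{\mathbb P}(e_n),\qquad e_n=a_{2k/(\theta n)}(r_n)+\psi(r_nk/n).$$

The two terms of $e_n$ correspond to the splitting error and, up to the logarithmic factor, the merging error of the run length $r_n$. If $\sqrt k\,e_n\to0$ for some unknown $r_n$, then $\sqrt k(\hat\theta_n-\theta)$ inherits any limit law of $\sqrt k(\hat\Delta_n(r_n)-\theta)$. Under geometric mixing, a large multiple of $\log n$ gives $e_n=O((k/n)\log^3n)$. Selection is then asymptotically free for $k=o(n^{2/3}/\log^2n)$.

In practice $k$ is also chosen after looking at the data, so uniformity in $k$ is desirable. Uniform and almost sure results usually rest on summable error probabilities, and hence on mixing rates. Marton and Shields (1994) avoid rates for finite-valued, absolutely regular processes. The following device needs only strong mixing and applies to any estimator.

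Let $S$ be a statistic of $w$ consecutive observations. We call $w$ its *width* and write $S(t)=S(X_{t+1},\dots,X_{t+w})$. Define a statistic of width $11w$ by
$$(\mathcal RS)(t)=\operatorname{median}\{S(t),S(t+1),\dots,S(t+10w)\}.$$
The iterate $\mathcal R^iS$ is a sliding version of the remedian of Rousseeuw and Bassett (1990).

**Proposition 2.2.** *Let $\{X_t\}$ be stationary and strongly mixing, and let $c\in\mathbb R$. For $i\ge1$ let $\mathcal S_i$ be a family of at most $B^i$ statistics, where $B$ is a fixed integer. Suppose that, as $i\to\infty$, the smallest width in $\mathcal S_i$ diverges and $\max_{S\in\mathcal S_i}\mathbb P(|S(0)-c|>\epsilon)\to0$ for every $\epsilon>0$. Then*
$$\max_{S\in\mathcal S_i}|(\mathcal R^iS)(0)-c|\to0\quad\text{almost surely}.$$

Given $4\le k<n$, let $i=\lfloor\log k/\log121\rfloor$ and let $w$ be the largest power of two with $11^iw\le n$. Let $S$ be the estimator (2.1) with $(n,k)$ replaced by $(w,\lfloor kw/n\rfloor)$. Set $\tilde\theta_n(k)=(\mathcal R^iS)(0)$, which is a function of the ranks of $X_1,\dots,X_n$.

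**Theorem 2.5.** *Let $\{X_t\}$ be strongly mixing and satisfy A2, and let $\{N_m\}$ be uniformly integrable. For every sequence $\bar k_n=o(n)$ with $\bar k_n\ge\lceil\log n\rceil$,*
$$\max_{\log n\le k\le\bar k_n}|\tilde\theta_n(k)-\theta|\to0\quad\text{almost surely}.$$

In particular, this holds for every φ-mixing sequence with a positive extremal index. Any data-driven choice of $k$ in the stated range gives a strongly consistent estimator.

### 2.3. The verification of Condition $D^{(d)}(u_n)$

By Theorem 2.2, the size of a violation, $\Delta(d)-\theta$, can be estimated. Whether it is zero cannot be decided.

**Theorem 2.6.** *Fix $d\ge1$ and $\beta\in(0,1]$. Suppose that a sequence of tests satisfies $\liminf_n\mathbb P(\text{reject})\ge\beta$ for every finitely dependent sequence that obeys Assumption 2.1 and violates $D^{(d)}(u_n)$. Then $\limsup_n\mathbb P(\text{reject})\ge\beta$ for some finitely dependent sequence that has $\theta=1$, and hence satisfies $D^{(d)}(u_n)$.*

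Take $d=1$. It follows that no selector of the smallest valid run length is consistent for all these sequences. Likewise, no confidence interval for θ can have vanishing length and asymptotic coverage at least $\beta>1/2$ for all of them, since one could reject whenever it excludes 1. These statements concern pointwise asymptotics for a fixed process.

The consistency results of Cai et al. (2026) avoid Theorem 2.6 by assuming rates of convergence. We now determine what such rates allow. For $\rho,b,C>0$, let $\mathcal P$ be the class of sequences that satisfy Assumption 2.1 and
$$\phi(l)\le Cl^{-b},\qquad|\Delta_p(s)-\Delta(s)|\le C(p^\rho+sp), \tag{2.3}$$
for all $l,s\ge1$ and $p\in(0,1)$. The term $sp$ accounts for chance coincidences and is present even for independent data. No upper bound on the run length is imposed. Within $\mathcal P$ we test
$$H_0:\Delta(d)=\theta\qquad\text{against}\qquad H_1:\Delta(d)\ge\theta+\epsilon_n.$$

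**Theorem 2.7.** *Fix $d\ge1$ and $\rho,b>0$, let $C$ exceed a constant depending only on $b$, and let $0<\epsilon_n\to0$. Tests with*
$$\sup_{H_0}\mathbb P(\text{reject})+\sup_{H_1}\mathbb P(\text{accept})\to0$$
*exist if and only if*
$$n^\kappa\epsilon_n\to\infty,\qquad\kappa=\min\Big\{\frac{\rho}{1+\rho},\frac{b}{1+2b}\Big\}.$$

The optimal test is rank-based. It uses a threshold so high that a single gap of moderate length refutes $H_0$. By comparison, the cutoff $k^{-1/2}$ of Cai et al. (2026) is of larger order than $n^{-\rho/(1+2\rho)}$. For $\rho=1$ that exponent is $1/3$, while κ approaches $1/2$ as the mixing becomes fast.

## 3. CONCLUSION

Clusters of extremes can be recovered under Leadbetter's conditions alone. The extremal index can be estimated under the same conditions provided that very rare, very large clusters carry no share of the marginal tail. Neither task needs $D^{(d)}(u_n)$, which can be tested only under quantitative assumptions and then only down to the order $n^{-\kappa}$. Our results are asymptotic. We have not studied finite-sample performance, and we have not shown that the logarithmic factor in Theorem 2.4 is necessary.

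## APPENDIX A: MAIN PROOFS

We begin with four auxiliary results. A *$d$-window* is a set of $d$ consecutive times. It is *empty* if it contains no exceedance. The first lemma uses the classical link between random thinning and generating functions. It shows that $D(u_n)$, although stated for maxima, also controls counts.

**Lemma A.1.** *Let A1 hold, $p_n\to0$ and $m_np_n\to s\in(0,\infty)$. Fix $q,d\ge1$. For the threshold $1-p_n$, let $W_{n,i}$ be the number of nonempty $d$-windows inside the block $((i-1)m_n,im_n]$. Then $(W_{n,1},\dots,W_{n,q})$ is tight, and each of its subsequential limits has i.i.d. coordinates.*

PROOF. Tightness follows from $\mathbb EW_{n,i}\le dm_np_n$. Put $N=qm_n$ and $\tau=qs$. Replace $p_n$ by $\tau/N$, and discard the windows that meet the last $l_N$ times of a block. This changes the vector with probability at most $|Np_n-\tau|+q(l_N+d)\tau/N\to0$.

Fix $z_1,\dots,z_q\in[0,1]$. Independently of everything else, keep each remaining window of block $i$ with probability $1-z_i$, and let $I_i$ be the union of the kept windows. For the modified counts,
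$$\mathbb E\prod_iz_i^{W_{n,i}}=\mathbb P(M_{I_1\cup\dots\cup I_q}\le u_N),\qquad\mathbb Ez_i^{W_{n,i}}=\mathbb P(M_{I_i}\le u_N).$$
Condition on the sets $I_i$, apply A1 $q-1$ times, and then use the independence of these sets. The joint generating function differs from the product of the marginal ones by at most $q\alpha_N\to0$. □

We pass from $q$ blocks to the whole sample by the triangle inequality. For a stationary integrable sequence $\{Y_i\}$ and $Q\ge q$,
$$\mathbb E\Big|\frac1Q\sum_{i=1}^QY_i\Big|\le\mathbb E\Big|\frac1q\sum_{i=1}^qY_i\Big|+\frac qQ\,\mathbb E|Y_1|. \tag{A.1}$$

In Lemma A.2 and in the proofs of Theorems 2.1, 2.2 and 2.4 and Proposition 2.1, we write $p=k/n$. For $x\ge0$ let
$$K_n(x,d)=\frac1k\sum_{t=1}^{n-d+1}\mathbb 1\{M_{t+1,t+d-1}\le1-xp<U_t\}.$$
Then $\hat\Delta_n(d)=K_n(\Gamma_n,d)$ almost surely. The next lemma is an empirical form of the relation between hitting and return times (Haydn et al., 2005).

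**Lemma A.2.** *Let Assumption 2.1 hold and let $k$ be intermediate. Then $\theta\Gamma_n\le1+o_{\mathbb P}(1)$. For any random $x_n\ge0$ with $x_n=O_{\mathbb P}(1)$, and with $\lambda_n=\theta x_n$,*
$$K_n(x_n,\lceil s/p\rceil)=\lambda_ne^{-\lambda_ns}+o_{\mathbb P}(1)\quad\text{for each }s>0, \tag{A.2}$$
$$K_n(x_n,d)\ge\lambda_n-\lambda_n^2dp-o_{\mathbb P}(1)\quad\text{uniformly in }1\le d\le1/p. \tag{A.3}$$

PROOF. Let $nZ_n(x,m)$ be the number of empty $m$-windows in $\{1,\dots,n\}$ for the threshold $1-xp$. Fix $x,s>0$ and put $m=\lceil s/p\rceil$.

By A2, an $m$-window is empty with probability tending to $e^{-\theta xs}$. By Lemma A.1, the proportion of empty blocks among $q$ consecutive blocks of length $m$ is asymptotically within $q^{-1/2}$ of this value in $L^1$. The $m$-windows of the sample fall into $m$ classes, each consisting of $n/m+O(1)$ consecutive blocks, and $n/m\to\infty$. Apply (A.1) to each class and let $q\to\infty$. This gives $Z_n(x,m)\to e^{-\theta xs}$ in $L^1$. Both sides are monotone in $x$, and the limit decreases continuously from 1 to 0. Hence
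$$\sup_{x\ge0}|Z_n(x,\lceil s/p\rceil)-e^{-\theta xs}|\xrightarrow{p}0. \tag{A.4}$$

At $x=\Gamma_n$ there are at most $k$ exceedances, so $Z_n(\Gamma_n,m)\ge1-(k+1)m/n$. Thus $e^{-\theta\Gamma_ns}\ge1-s-o_{\mathbb P}(1)$. Letting $s\downarrow0$ proves the first claim.

For $d\ge2$, the difference $nZ_n(x,d-1)-nZ_n(x,d)$ counts the maximal empty stretches of at least $d-1$ times. All of them, except possibly an initial one, follow an exceedance. Therefore
$$nZ_n(x,d-1)-nZ_n(x,d)-kK_n(x,d)\in\{0,1\}. \tag{A.5}$$
Sum over $\lceil s/p\rceil<d\le\lceil s'/p\rceil$ and use (A.4). The average of $K_n(x_n,d)$ over this range equals
$$\frac{e^{-\lambda_ns}-e^{-\lambda_ns'}}{s'-s}+o_{\mathbb P}(1).$$
Since $K_n(x_n,\cdot)$ is nonincreasing, short ranges on either side of $s$ give (A.2). For (A.3), round $dp$ up to a finite grid in $(0,1]$, use (A.2) and $e^{-y}\ge1-y$, and let the mesh tend to zero. □

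**Lemma A.3.** *Fix a threshold and a finite time interval. Let $N$ be either the number of exceedances in the interval, or the number of pairs of successive exceedances in it whose distance lies in a given set. For $j,l\ge1$,*
$$\mathbb P(N\ge j+l+1)\le\mathbb P(N\ge j)\{\mathbb P(N\ge1)+\phi(l)\},\qquad\mathbb P(N=0)\le\phi(l)+\frac{l+1}{\mathbb EN}.$$
*If $\phi(l)\to0$, then $\{N_m\}$ is uniformly integrable.*

PROOF. The time σ at which the $j$th counted object ends is a stopping time, and object $j+l+1$ starts no earlier than $\sigma+l$. Conditioning on the value of σ gives the first inequality. If $c=\mathbb P(N\ge1)+\phi(l)<1$, iteration gives $\mathbb EN\le(l+1)/(1-c)$, which is the second inequality. If $c\ge1$, that inequality is trivial.

For the last claim, let $m$ be large and split $\{1,\dots,m\}$ into five intervals of length at most $m/4$. Choose $l$ with $\phi(l)\le1/4$. Then $c\le1/2$ on each interval, so $N_m$ has geometric tails uniformly in $m$. □

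The lower bounds in Section 2.3 use a process in which an extreme value may be repeated $L$ steps later. Let $\eta_t,\zeta_t$ be independent uniform variables on $(0,1)$, and let $g:(0,1)\to[0,1]$ be nondecreasing. Call $t$ a *candidate* if $\eta_t<\eta_j$ whenever $0<|j-t|<L$. Say that $t$ is *echoed* if it is a candidate and $\zeta_{t+L}\le g(\eta_t)$. Put
$$V_t=\begin{cases}\min(\eta_t,\eta_{t-L})&\text{if }t-L\text{ is echoed},\\ \eta_t&\text{otherwise},\end{cases}\qquad X_t=-V_t.$$

**Lemma A.4.** *This process has a continuous marginal distribution. It satisfies $\phi(l)\le4\sup g$ for $l\ge1$, and $\phi(l)=0$ for $l\ge2L$. Let $p=\mathbb P(V_0\le v)$ and $\bar g(v)=v^{-1}\int_0^vg$. Then $v\le p\le2v$ and, with an absolute implied constant,*
$$\Delta_p(s)=1-\mathbb 1\{s>L\}\frac{\bar g(v)}{1+\bar g(v)}+O(sp). \tag{A.6}$$
*Assumption 2.1 holds with $\theta=1/(1+g(0+))$, and $\Delta(d)=1$ for $d\le L$.*

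PROOF. Since $V_t\in\{\eta_t,\eta_{t-L}\}$ and $V_t\le\eta_t$, the marginal distribution is continuous and $v\le p\le2v$. The variable $V_t$ depends only on $\zeta_t$ and $\eta_{t-2L+1},\dots,\eta_t$, so $\phi(2L)=0$.

Let $V'_t=\eta_t$ for $1\le t<2L$ and $V'_t=V_t$ for $t\ge2L$. This sequence is independent of $\mathcal G=\sigma(\eta_t,\zeta_t,t\le0)$. Candidates are at least $L$ apart, so at most two of them can be echoed into $[1,2L)$. Given $\mathcal G$, the sequences $V$ and $V'$ therefore differ on $t\ge1$ with probability at most $2\sup g$. Hence $\phi(1)\le4\sup g$.

The probability that $\eta_0\le v$ and time 0 is echoed is
$$e=\int_0^vg(x)(1-x)^{2L-2}\,dx=v\bar g(v)+O(Lv^2).$$
Up to events on which two specified η's are at most $v$, we obtain $p=v+e+O(v^2)$ and, for $j\ge1$,
$$\mathbb P(V_0\le v,V_j\le v)=e\,\mathbb 1\{j=L\}+O(v^2).$$
This proves (A.6). Finite dependence gives A1 and $D^{(2L)}(u_n)$, so A2 holds with $\theta=\Delta(2L)$. □

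PROOF. (**Proof of Theorem 2.1**) (a) Put $\lambda_n=\theta\Gamma_n$. Comparison with $d=1$ gives $2\hat d_np\le1+\psi(p)$, so $\hat d_np\le1$ for large $n$. Compare also with $d=\lceil s/p\rceil$, use (A.2), and let $s\downarrow0$. This yields
$$\hat\theta_n+2\hat d_np\le\hat\theta_n+\psi(\hat d_np)\le\lambda_n+o_{\mathbb P}(1).$$
By (A.3) and $\lambda_n\le1+o_{\mathbb P}(1)$, we also have $\hat\theta_n\ge\lambda_n-\hat d_np-o_{\mathbb P}(1)$. The two inequalities give $\hat d_np\xrightarrow{p}0$ and (2.2).

If $\Gamma_n<x$, more than $k$ of the $U_t$ exceed $1-xp$. By Markov's inequality this has probability at most $x$. We may therefore divide (2.2) by $\Gamma_n$.

(b) Write $r=r_n$ and define
$$B_n(x)=\frac1{kr}\sum_{t=1}^n\mathbb 1\{M_{t-r+1,t}>1-xp\}.$$
An exceedance at time $j$ that is counted in $K_n(x,r)$ makes the terms $t=j,\dots,j+r-1$ equal to one, and these ranges are disjoint. Hence $K_n(x,r)\le B_n(x)$.

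For fixed $x$, (A.3) gives $B_n(x)\ge\theta x-o_{\mathbb P}(1)$, and admissibility gives $\mathbb EB_n(x)\to\theta x$. Since $B_n(x)\ge0$, it follows that $B_n(x)\xrightarrow{p}\theta x$. The convergence is locally uniform by monotonicity. Thus $\hat\Delta_n(r)\le B_n(\Gamma_n)=\lambda_n+o_{\mathbb P}(1)$, and (A.3) supplies the matching lower bound. □

PROOF. (**Proof of Theorem 2.2**) Statements (ii) and (iii) are equivalent by (2.2).

Assume (i), and suppose that $\ell_d=\sum_{j\le d}\Delta(j)$ exists. This is always so for $d=1$, with $\ell_1=1$. Fix $x>0$ and apply Lemma A.1 with threshold $1-xp$ and block length $m=\lfloor1/(xp)\rfloor$. Since $W_{n,1}\le dN_m$, these variables are uniformly integrable. Splitting a window at its last exceedance shows that $\mathbb EW_{n,1}\to\ell_d$.

The $L^1$ law of large numbers for i.i.d. variables is uniform over a uniformly integrable family of laws. Lemma A.1 therefore gives
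$$\lim_{q\to\infty}\limsup_{n\to\infty}\mathbb E\Big|\frac1q\sum_{i=1}^qW_{n,i}-\ell_d\Big|=0.$$
Nonempty windows that do not lie inside a complete block have expected number $o(k)$. By (A.1), the number of nonempty $d$-windows in the sample, divided by $k$, converges to $x\ell_d$ in probability. The convergence is locally uniform in $x$ by monotonicity.

For $d=1$ this proves (ii). For $d\ge2$, take $x=\Gamma_n$ and use (A.5) to obtain $\hat\Delta_n(d)\xrightarrow{p}\ell_d-\ell_{d-1}=\Delta(d)$. The case $d=1$ follows directly by taking $x=\Gamma_n$.

Now suppose that (i) fails. There are $\epsilon\in(0,1)$ and $m_1<m_2<\cdots$ with $\mathbb E[N_{m_j}\mathbb 1\{N_{m_j}>j^2\}]\ge\epsilon$. Put $n_j=jm_j$ and $k_j=\lfloor(1-\epsilon/2)j\rfloor$, and extend these values to an intermediate sequence.

Split the sample of size $n_j$ into $j$ blocks of length $m_j$, and count exceedances of $1-1/m_j$. With probability at least $1-1/j$, no block has more than $j^2$ of them. The exceedances in blocks with at most $j^2$ have expected number at most $(1-\epsilon)j$. By Markov's inequality, the total is at most $k_j$ with probability at least
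$$1-\frac{1-\epsilon}{1-\epsilon/2}-\frac1j.$$
On this event $\Gamma_{n_j}\ge j/k_j\ge1/(1-\epsilon/2)$. Hence (ii) fails. □

PROOF. (**Proof of Proposition 2.1**) The number of exceedances of $1-xp$ has mean $xk$ and variance at most $2n\sum_{j=0}^{n-1}\min\{xp,\alpha(j)\}=o(k^2)$. Hence $\Gamma_n\xrightarrow{p}1$, and (2.2) applies. □

PROOF. (**Proof of Theorem 2.3**) Let $I_j=(1/(2j+1),1/(2j)]$ for $j\ge1$, and let $G=(0,1)\setminus\bigcup_jI_j$. The set $G$ has Lebesgue measure $|G|=\log2$, and $|G\cap(0,v]|\sim v/2$ as $v\to0$. Given $1\ge q_1\ge q_2\ge\dots>0$ with $q_j\to0$, define $q(v)=1$ on $G$ and $q(v)=q_j$ on $I_j$.

For $1\le J\le\infty$, let $E_J=G\cup\bigcup_{j\le J}I_j$, and let $\nu_J$ be the law on $E_J$ with density proportional to $q$. Chain $J$ stays at $v$ with probability $1-q(v)$, and otherwise draws a new state from $\nu_J$. It is reversible with respect to the uniform law on $E_J$. It is also aperiodic and Harris recurrent, so its stationary version $\{V_t\}$ is absolutely regular (Bradley, 2005, Section 3). Put $X_t=-V_t$.

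From outside $(0,v]$, the chain enters this set with probability at most $2v$ per step, and $\mathbb P(V_1\le v)$ is of order $v$. Hence $D^{(2)}(u_n)$ holds, and
$$\theta=\Delta(2)=\lim_{v\to0}\mathbb E[q(V_1)\mid V_1\le v]=\begin{cases}1,&J<\infty,\\1/2,&J=\infty.\end{cases}$$

The initial laws of chains $J$ and ∞ are within $1/J$ in total variation, and $\nu_J$ and $\nu_\infty$ are within $q_{J+1}$. By coupling, the laws of their first $n$ observations are within $1/J+nq_{J+1}$.

We may assume that $T_n$ is consistent for every chain with finite $J$, since otherwise the theorem is proved. Start from $q_1=1$. Given $q_1,\dots,q_J$, choose $n_J>n_{J-1}$ such that $|T_{n_J}-1|>1/J$ has probability at most $1/J$ under chain $J$. Then set
$$q_{J+1}=\min\{q_J,1/(Jn_J)\}.$$
Under chain ∞, the same event has probability at most $3/J$. Thus $T_{n_J}\xrightarrow{p}1$, although $\theta=1/2$. □

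PROOF. (**Proof of Theorem 2.4**) Write $r=r_n$, $\tau=2/\theta$ and $a=a_{\tau p}(r)$. By Lemma A.2 we may work on the event $\{\Gamma_n\le\tau\}$. If $\hat d_n\le r$, then (2.1) gives $0\le\hat\theta_n-\hat\Delta_n(r)\le\psi(rp)\le e_n$.

For $d>r$, count the times in $\{1,\dots,n\}$ at which a gap of length in $[r,d)$ starts, for some threshold at least $1-\tau p$. Add the number of exceedances of $1-\tau p$ among the last $d$ observations, and call the total $kY(d)$. Then $Y$ is nondecreasing, and
$$0\le\hat\Delta_n(r)-\hat\Delta_n(d)\le Y(d),\qquad\mathbb EY(d)\le2\tau^2(a+dp).$$

Put $d_j=2^jr$, and let $j_0$ be the least $j\ge1$ with $d_jp\ge e_n$. Since $e_n\ge2rp$, we have $d_{j_0}p\le2e_n$. On $\{r<\hat d_n\le d_{j_0}\}$, the difference in the theorem is at most $Y(d_{j_0})$ in absolute value, and $\mathbb EY(d_{j_0})\le6\tau^2e_n$. It remains to show that $\mathbb P(\hat d_n>d_{j_0})\to0$.

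We have $s\psi'(s)/\psi(s)\ge1-2^{-1/2}$, and hence $\psi(s)-\psi(s/2)\ge\psi(s)/6$. If $d_j<\hat d_n\le d_{j+1}$ with $j\ge j_0$, then (2.1) forces
$$Y(d_{j+1})\ge\psi(d_jp)-\psi(rp)\ge\psi(d_jp)/6.$$
Since $a\le d_jp$, Markov's inequality bounds the probability of this by $36\tau^2/\{2+\log^2(d_jp)\}$. For $\delta\in(0,1/2)$, the sum of these bounds over all $j$ with $d_jp\le\delta$ is $O(1/\log(1/\delta))$, uniformly in $n$. Also $\mathbb P(\hat d_np>\delta)\to0$ by Theorem 2.1. Letting $\delta\downarrow0$ completes the proof. □

PROOF. (**Proof of Proposition 2.2**) Fix $\epsilon>0$, and say that $S$ *fails at $t$* if $|S(t)-c|>\epsilon$. For a finite family $\mathcal S$, let $\pi(\mathcal S)$ be the probability that some member fails at 0. The members may have different widths. We claim that, if all widths are at least $l$,
$$\pi(\mathcal R\mathcal S)\le1000\,\pi(\mathcal S)^2+10\,\alpha(l). \tag{A.7}$$
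The essential feature is that $\alpha(l)$ appears only once, whatever the size of the family.

We use the maximal ergodic inequality in the following form. For a stationary sequence of events $E_t$,
$$\mathbb P\Big(\sup_{N\ge1}\frac1N\sum_{t=1}^N\mathbb 1_{E_t}\ge\frac1{10}\Big)\le10\,\mathbb P(E_0).$$

Let $A_s$ be the event that some $S\in\mathcal S$, of width $w$ say, fails at $w$ or more times in $[s-10w,s-w]$. Define $A'_s$ in the same way with $[s+w,s+10w]$. Apply the maximal inequality, backwards and forwards in time, to the events that some member fails at $t$. It shows that $A_0$ and $A'_0$ each have probability at most $10\pi(\mathcal S)$. Moreover $A_0\in\sigma(X_t,t\le0)$ and $A'_0\in\sigma(X_t,t\ge l)$. Therefore
$$\mathbb P(A_0\cap A'_0)\le100\,\pi(\mathcal S)^2+\alpha(l).$$

Suppose that $\mathcal RS$ fails at 0 for some $S$ of width $w$. Then $S$ fails at some times $0\le t_1<\dots<t_{5w}\le10w$. The event $A_s\cap A'_s$ occurs for every $s\in[t_w+w,\,t_{4w+1}-w]$, and so for at least $w$ values of $s\in[1,10w]$. A further application of the maximal inequality proves (A.7).

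Now fix $\delta\le1/(4000B)$ and choose $l$ with $\alpha(l)\le\delta/(40B)$. Call a family *good* if its widths are at least $l$ and its π-value is at most δ. By (A.7), if $\mathcal G_1,\dots,\mathcal G_{2B}$ are good, then $\bigcup_j\mathcal R\mathcal G_j$ is good.

Choose $i_0\ge1$ such that, for $i\ge i_0$, every single member of $\mathcal S_i$ forms a good family. Replace $\mathcal S_i$ by the empty family for $0\le i<i_0$. For fixed $i_1\ge i_0$ put
$$\mathcal T_j=\bigcup_{i=j}^{i_1}\mathcal R^{i-j}\mathcal S_i,\qquad\text{so that}\qquad\mathcal T_j=\mathcal S_j\cup\mathcal R\mathcal T_{j+1}.$$

We show by downward induction that $\mathcal T_j$ is a union of at most $2B^j$ good families. This is clear for $j=i_1$. If it holds for $j+1$, merge those families in groups of $2B$. Then $\mathcal R\mathcal T_{j+1}$ is a union of at most $B^j$ good families, and $\mathcal S_j$ adds at most $B^j$ more.

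Hence $\pi(\mathcal T_0)\le2\delta$. Letting $i_1\to\infty$, the probability that some $\mathcal R^iS$ with $i\ge i_0$ and $S\in\mathcal S_i$ fails at 0 is at most $2\delta$. Since δ and ε are arbitrary, the result follows. □

PROOF. (**Proof of Theorem 2.5**) Let $\mathcal S_i$ consist of the statistics $S$ that arise, with this value of $i$, from all pairs $(n,k)$ with $\log n\le k\le\bar k_n$ and $k<n$. Each is determined by the pair $(w,k')$, where $k'=\lfloor kw/n\rfloor$. We have $k'\le k<121^{i+1}$ and $\log_2w\le2k$. Thus $|\mathcal S_i|\le3\cdot121^{2i+2}\le B^i$ for a suitable $B$ and all $i\ge1$.

Further, $kw/n\ge11^i/2$, $k'/w\le\bar k_n/n$ and $n\ge121^i$. So $k'\to\infty$ and $k'/w\to0$ uniformly over $\mathcal S_i$. Any sequence of such pairs has a subsequence that is part of an intermediate sequence. Theorem 2.2 therefore gives
$$\max_{S\in\mathcal S_i}\mathbb P(|S(0)-\theta|>\epsilon)\to0.$$
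Apply Proposition 2.2, noting that $i\to\infty$ uniformly over $k\ge\log n$ as $n\to\infty$. □

PROOF. (**Proof of Theorem 2.6**) Use Lemma A.4 with $L=d$. The process violates $D^{(d)}(u_n)$ if $g(0+)>0$, and it has $\theta=1$ if $g(0+)=0$.

Start from $g_1\equiv1$ and $v_1=1$. Suppose that $g_J$ equals $1/J$ on $(0,v_J)$. Choose $n_J>n_{J-1}$ at which the rejection probability under $g_J$ is at least $\beta-1/J$. Put $v_{J+1}=\min\{v_J/2,1/(Jn_J)\}$, and obtain $g_{J+1}$ by lowering $g_J$ to $1/(J+1)$ on $(0,v_{J+1})$.

The limit $g_\infty$ satisfies $g_\infty(0+)=0$ and agrees with $g_J$ on $[v_{J+1},1)$. Build both processes from the same η's and ζ's. Their first $n_J$ observations differ with probability at most $n_Jv_{J+1}\le1/J$. Under $g_\infty$, the rejection probability at $n_J$ is therefore at least $\beta-2/J$. □

PROOF. (**Proof of Theorem 2.7**) Write $\epsilon=\epsilon_n$, $v_0=\min\{\epsilon^{1/\rho},\epsilon^{1+1/b}\}$ and $\Lambda=n\epsilon v_0=n\epsilon^{1/\kappa}$. The stated condition is equivalent to $\Lambda\to\infty$.

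*Necessity.* Use Lemma A.4 with $L=\lceil\epsilon^{-1/b}\rceil$, which is at least $d$ for large $n$. Take
$$g_1(v)=2\epsilon,\qquad g_0(v)=2\epsilon\,\mathbb 1\{v>v_0\}.$$
In both cases $\phi(l)\le8\epsilon\,\mathbb 1\{l<2L\}\le8\cdot4^bl^{-b}$. For $g_1$, the second part of (2.3) follows at once from (A.6). For $g_0$, note that $\bar g_0(v)\le2\epsilon\,\mathbb 1\{v>v_0\}$, and that $p\ge v>v_0$ and $s>L$ imply $\epsilon\le p^\rho+sp$. Both processes thus belong to $\mathcal P$.

The process with $g_0$ satisfies $H_0$. The process with $g_1$ has $\Delta(d)-\theta=2\epsilon/(1+2\epsilon)\ge\epsilon$. The two samples coincide unless $\zeta_t\le2\epsilon$ and $\eta_{t-L}\le v_0$ for some $1\le t\le n$. The two error probabilities of any test therefore sum to at least $(1-2\epsilon v_0)^n$. This stays away from zero along any subsequence on which Λ is bounded.

*Sufficiency.* We first note that, throughout $\mathcal P$,
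$$\theta\le\Delta(s)\le\theta+\phi(s). \tag{A.8}$$
Indeed, $p\Delta_p(s)=\mathbb P(M_{1,s-1}\le1-p)-\mathbb P(M_{1,s}\le1-p)$ is nonincreasing in $s$. As in Lemma A.2, A2 then gives $\Delta_p(\lceil\delta/p\rceil)\to\theta e^{-\theta\delta}$. For small $p$ we also have
$$0\le\Delta_p(s)-\Delta_p(\lceil\delta/p\rceil)\le\phi(s)+\delta.$$
Letting $p\to0$ and then $\delta\to0$ proves (A.8).

Put
$$\omega=\log\Lambda,\qquad k=\lceil\omega/\epsilon\rceil,\qquad L=d+\lceil(2C/\epsilon)^{1/b}\rceil,\qquad n_1=\lfloor n/3\rfloor.$$
Both $k$ and $L$ are $o(n)$. Let $\hat u$ be the $(k+1)$th largest of the first $n_1$ observations. The test rejects if, among the last $n_1$ observations, two successive exceedances of $\hat u$ lie at a distance in $[d,L)$. All bounds below are uniform over $\mathcal P$.

Let $\hat p=1-F(\hat u)$, $p_-=\sqrt\omega/(n\epsilon)$ and $p_+=\omega^2/(n\epsilon)$. Markov's inequality gives $\mathbb P(\hat p<p_-)\le\omega^{-1/2}$. Next, take $2k$ disjoint intervals of length $\lfloor n_1/(2k)\rfloor$ among the first $n_1$ times. In each, the expected number of exceedances of $1-p_+$ is of order ω. By Lemma A.3, each is empty with probability $o(1)$. If $\hat p>p_+$, at least half of them are empty. Hence $\mathbb P(p_-\le\hat p\le p_+)\to1$.

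The absolute regularity coefficient is at most φ (Bradley, 2005). At a cost of $\phi(n_1)\to0$ in total variation, we may thus treat $\hat u$ as independent of the last $n_1$ observations. It suffices to consider a fixed level $p\in[p_-,p_+]$. Since $p_+=\omega^2v_0/\Lambda$,
$$p^\rho+Lp=O\big(\epsilon\{(\omega^2/\Lambda)^\rho+\omega^2/\Lambda\}\big)=o(\epsilon/\omega^2).$$
Let $N$ be the number of pairs that cause rejection. By (2.3),
$$\mathbb EN=(1+o(1))\,n_1p\,\{\Delta_p(d)-\Delta_p(L)\}=(1+o(1))\,n_1p\,\{\Delta(d)-\Delta(L)+o(\epsilon/\omega^2)\}.$$

Under $H_0$, (A.8) and monotonicity give $\Delta(d)=\Delta(L)$. Since $np\le\omega^2/\epsilon$, we obtain $\mathbb P(N\ge1)\le\mathbb EN\to0$.

Under $H_1$, (A.8) gives $\Delta(d)-\Delta(L)\ge\epsilon/2$. Since $np\ge\sqrt\omega/\epsilon$, we obtain $\mathbb EN\to\infty$, and Lemma A.3 gives $\mathbb P(N=0)\to0$. □
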